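# A Quadratic Barrier for Counterfactual Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counterfactual mean embedding (CME) of Muandet, Kanagawa, Saengkyongam and Marukatat is estimated from a full kernel matrix, and its authors propose Nyström approximation or random Fourier features for large samples. We show that such approximations cannot help throughout a range of their smoothness assumptions. Let $\alpha$ and $\beta$ be the source exponents of the density ratio and the conditional embedding, with $0<\alpha+\beta\le 1/2$. With $n$ observations and $B$ evaluations of kernel entries or random features, the minimax error is $\min(n,\sqrt B)^{-(\alpha+\beta)+o(1)}$. It is therefore optimal to keep about $\sqrt B$ observations and discard the rest. The lower bound is unconditional and allows adaptive queries and unlimited data. It holds for the Gaussian kernel, binary outcomes and a density ratio in $[1/2,3/2]$. A triangular variant of the CME estimator attains the rate in $O(B)$ operations without tuning. The threshold $\alpha+\beta=1/2$ is exact: above it, subsampling is polynomially suboptimal.

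## 1 Introduction

An analyst who evaluates a policy from logged data often has more records than a kernel method can process. One option is to run the method on a subsample. Another is to use all records and approximate the kernel matrix. The second option wastes no data, so one expects it to be more accurate.

We compare these options for the counterfactual mean embedding of Muandet et al. (2021). Their convergence analysis involves two exponents: $\alpha$ for the ratio of the covariate distributions, and $\beta$ for the conditional distribution of the outcome. For $\alpha\le1/2$ and $\alpha+\beta\le1$, they obtain the rate $n^{-(\alpha+\beta)/(4+2\beta-2\alpha)}$ from order $n^2$ kernel evaluations. Their Section 3.4 suggests Nyström approximation and random features to lower the cost. A lower bound on this cost faces three obstacles.

**The output may be a single number.** In off-policy evaluation the target is one expected reward. The cost of learning a regression function gives no lower bound on the cost of learning its average.

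**Data may be unlimited.** With $B$ evaluations, an algorithm can examine $\sqrt B$ points thoroughly, examine $B$ points once each, or mix these strategies. A bound on sample size does not exclude the mixtures.

**Queries may be adaptive.** The algorithm can choose each entry after seeing earlier ones. The entries are exact and dependent, so the usual arguments for independently perturbed queries do not apply.

Writing $s=\alpha+\beta$, we prove the following.

1. For $\alpha,\beta\le1/2$, every estimator making $B$ evaluations has worst-case error at least $B^{-s/2-o(1)}$, whatever the sample size (Theorem 2). This is the main result.
2. For $s\le1/2$, a triangular estimator applied to a subsample attains this bound (Theorem 1).
3. For $1/2<s\le1$, subsampling can be beaten by a power of $B$ (Corollary 3).

Section 2 describes the setting, Section 3 states the results, and Section 4 constructs the hard instances. Proofs are in the appendices.

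### 1.1 Related Work

**Budgets for kernel evaluations.** The closest results concern prediction. Cesa-Bianchi et al. (2015) show that, for certain losses, no method with a budget of kernel entries substantially improves on subsampling. Fernández et al. (2019) determine, up to logarithms, the adaptive query complexity of approximating the coefficient vector of kernel ridge regression. Both require the algorithm to output a whole predictor. Backurs et al. (2017) prove quadratic time bounds under a complexity assumption and at very high precision. Our bound concerns one scalar at statistical precision.

**Kernel estimators of counterfactual means.** Hirshberg et al. (2019) analyze undersmoothed ridge estimators and obtain root-$n$ rates when the regression function lies in the RKHS. Nyström guarantees are known for regression (Rudi et al., 2015), including under covariate shift (Della Vecchia et al., 2025). Our upper bound uses averaged stochastic gradient descent with constant step size (Bach and Moulines, 2013; Dieuleveut and Bach, 2016).

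**Lower-bound techniques.** Kong and Valiant (2018) show that an unknown inverse covariance can force a nearly linear sample size for a scalar functional. Hiding a correlation behind a long product of matrices, and analyzing it by Gaussian integration by parts, follows work on $k$-fold Forrelation (Aaronson and Ambainis, 2015; Bansal and Sinha, 2021). Brennan et al. (2021) study Gaussian Gram matrices on a fixed set of entries. Our main technical step is a change of measure for adaptively chosen entries.

## 2 Preliminaries

### 2.1 Counterfactual Mean Embeddings

Let $k$ and $\ell$ be measurable kernels on the covariate and outcome spaces. Both are bounded by one and have separable RKHSs $\mathscr H$ and $\mathscr F$. We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim P_0$, and an independent i.i.d. sample $(x_i')_{i\le n}$ from $P_1$. The CME is
$$\mu=\int m\,dP_1,\qquad m(x)=\mathbb E[\ell(\cdot,y)\mid x].$$
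Under unconfoundedness it represents the distribution of untreated outcomes in the treated population.

Let $T$ be the integral operator of $k$ on $L_2(P_0)$, let $g=dP_1/dP_0$, and let $\theta(x,x')=\langle m(x),m(x')\rangle_{\mathscr F}$. Fix $R\ge2$ and $\alpha,\beta\geq0$.

**Assumption 1.**

- (i) $g\le R$, and $g=T^\alpha h$ for some $h$ with $\|h\|_{L_2(P_0)}\le R$.
- (ii) $\theta=(T\otimes T)^\beta h'$ for some $h'$ with $\|h'\|_{L_2(P_0\otimes P_0)}\le R^2$.

**Remark.** These are Assumptions 3 and 4 of Muandet et al. with explicit radii, together with a bound on $g$. They also assume that $\mathscr H$ is dense in $L_2(P_0)$. Our upper bound does not need this, and our hard instances satisfy it.

### 2.2 Evaluation Budgets

An estimator sees all outcomes and may use unlimited randomness and computation. It accesses the covariates only through *evaluations*, which it chooses adaptively. An evaluation returns one of the following:

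- $k(x,x')$ for two sample points, possibly equal;
- for the Gaussian kernel $k(x,x')=e^{-\|x-x'\|^2/2}$, the projection of a sample point on one member of a sequence of independent standard Gaussian frequencies. The frequencies are not otherwise observed.

This covers Nyström methods with adaptively selected sample landmarks, pivoted Cholesky factorization, stochastic gradient methods, incomplete U-statistics and random Fourier features. For given kernels, define
$$\mathcal R(n,B)=\inf_{\hat\mu}\ \sup\ \mathbb E\|\hat\mu-\mu\|_{\mathscr F}.$$
The infimum is over estimators making at most $B$ evaluations. The supremum is over distributions satisfying Assumption 1.

## 3 Convergence Rates under a Budget

### 3.1 A Triangular Estimator

Let $\mathbf U$ be the strictly upper triangular part of $(k(x_i,x_j))_{i,j\le n}$. Define
$$\hat\mu_n=\sum_{i=1}^n \hat w_i\,\ell(\cdot,y_i),\qquad \hat w=(\mathbf U+4I)^{-1}c,\qquad c_i=\frac{n-i}{n^2}\sum_{j=1}^nk(x_i,x_j').\tag{1}$$
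This takes at most $2n^2$ evaluations and $O(n^2)$ arithmetic operations.

**Theorem 1 (Upper bound).** *Suppose that Assumption 1 holds with $s\le1$. For a constant $C$ depending only on $R$,*
$$\|\mathbb E\hat\mu_n-\mu\|\le Cn^{-s},\qquad \mathbb E\|\hat\mu_n-\mathbb E\hat\mu_n\|^2\le Cn^{-\min(2s,1)}.$$

### 3.2 The Lower Bound

From here on, $k$ is the Gaussian kernel on the space of square-summable sequences. The outcome kernel is arbitrary, except that $\ell(\cdot,y_+)\ne\ell(\cdot,y_-)$ for two outcomes $y_\pm$.

**Theorem 2 (Lower bound).** *Let $\alpha,\beta\in[0,1/2]$ and $\varepsilon>0$. There is $B_0$ such that, for all $B\ge B_0$ and all $n$,*
$$\mathcal R(n,B)\ge B^{-s/2-\varepsilon}.$$
*The bound already holds over instances with covariates on a finite-dimensional unit sphere, outcomes in $\{y_+,y_-\}$, and $1/2\le g\le3/2$.*

**Corollary 3.**

- *(a) If $0<s\le1/2$, then as $\min(n,B)\to\infty$,*
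$$\mathcal R(n,B)=\min(n,\sqrt B)^{-s+o(1)}.$$
*The rate is attained by applying (1) to $\min(n,\lfloor\sqrt{B/2}\rfloor)$ observations from each sample.*
- *(b) If $1/2<s\le1$ and $n\ge B$, then $\mathcal R(n,B)=O(B^{-s/(1+2s)})$.*

**Remark.**

- In case (a), retaining the full-sample rate requires $n^{2-o(1)}$ evaluations. This remains true when $s$ is small and the required accuracy is very coarse.
- A subsample of size $O(\sqrt B)$ cannot estimate a Bernoulli mean with error $o(B^{-1/4})$. The exponent in (b) exceeds $1/4$, so subsampling ceases to be optimal exactly above $s=1/2$.

## 4 The Hard Instances

Fix $0<\delta<1/4$ and an even integer $L\ge6/\delta$. Constants below may depend on $\delta$ and $L$, and limits are taken as $B\to\infty$. Set
$$N=7B,\quad D=\lceil\sqrt N\rceil,\quad d=\lceil D^{1+4\delta}\rceil,\quad J=\lceil\log^3d\rceil,\quad \sigma=\frac{145}{N^2\sqrt{2L}}.$$
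Let $Q=O(\log d)$ be the least integer with $2^Q\ge d/\sigma^2$.

### 4.1 A Hidden Chain

Each point $i$ has $2L+1$ *signal blocks* in $\mathbb R^d$:
$$\begin{aligned}
\phi_i^0&=a_i^1+\tau_iu+\eta_i^0,\\
\phi_i^t&=a_i^t+\Theta_ta_i^{t+1}+\eta_i^t\qquad(1\le t<2L),\\
\phi_i^{2L}&=a_i^{2L}+\tau_i'v+\eta_i^{2L}.
\end{aligned}\tag{2}$$
The vectors $a_i^t,\eta_i^t$ are independent standard Gaussians, and $\tau_i,\tau_i'$ are scalars. For even $t$, let $\Theta_t=I$. The $L$ odd values of $t$ are called *links*, and for them
$$\Theta_t=I+\epsilon_0G_t/\sqrt d.$$
Here the $G_t$ are independent $d\times d$ standard Gaussian matrices shared by all points. The constant $\epsilon_0>0$ is small and depends only on $L$.

We will let $\tau$ determine the covariate shift and $\tau'$ the outcome. The sign of the counterfactual effect then records whether $u$ and $v$ point in the same direction or in opposite directions.

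### 4.2 Masking Blocks

For each link $t$, a point also has $Q$ *masking blocks* $(12z_i^{t,q}+\zeta_i^{t,q})/\sqrt{145}$, where $z_i^{t,q},\zeta_i^{t,q}\in\mathbb R^d$ are independent standard Gaussians. Stack the vectors of $N$ points as rows and define
$$Z_t=\sum_{q=1}^Q(12z^{t,q}+\zeta^{t,q})(12z^{t,q}+\zeta^{t,q})^\top+\sigma(\Xi_t+\Xi_t^\top),$$
$$\mathsf K=\sum_{t=0}^{2L}\phi^t(\phi^t)^\top+\frac1{145}\sum_{t\text{ odd}}Z_t.$$
The $\Xi_t$ are independent $N\times N$ standard Gaussian matrices. Their very small contribution will be supplied by one further block of covariates.

To represent random frequencies, we allow a fixed subset of the points to be *probes*. For a probe, all $a_i^t$, $\tau_i$ and $\tau_i'$ are zero.

**Proposition 4.** *Fix scalars with $\sum_i\tau_i^2\le4N$ and $\sum_i\tau_i'^2\le4N$, and parallel nonzero vectors $u,v$ of norm at most one. Consider a test that adaptively reads at most $N/2$ entries of $\mathsf K$. Its acceptance probabilities under $(u,v)$ and $(u,-v)$ differ by $o(1)$, uniformly over these choices and over tests.*

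The proof writes the derivative of the acceptance probability in terms of a product of $L$ score matrices, one per link. Frequently queried points contribute a large part to each matrix, but these parts occupy nearly orthogonal subspaces for different links. The masking blocks make the remaining contribution small in operator norm. Each pair of links therefore gains a power of $d$.

## 5 Discussion

For $\alpha+\beta\le1/2$, the attainable accuracy is determined by the largest sample whose complete kernel matrix one can afford. Neither extra data nor adaptive selection improves the exponent.

The result has three limitations. The lower bound loses a factor $B^{o(1)}$. The hard instances have dimension polynomial in $B$, and algorithms that read coordinates or evaluate the kernel at synthetic points are outside the model. Finally, for $\alpha+\beta>1/2$ we show only that subsampling is suboptimal, and we do not determine the optimal exponent.

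## Appendix A. Proof of Theorem 1

Write $\gamma=1/4$, $Y_t=\ell(\cdot,y_t)$ and $k_x=k(\cdot,x)$. Let $\mathcal C=\mathbb E[k_x\otimes k_x]$ and $\mathcal C_{YX}h=\int hm\,dP_0$. By Assumption 1(ii), every $h\in L_2(P_0)$ satisfies
$$\Big\|\int hm\,dP_0\Big\|^2=\langle h\otimes h,\theta\rangle\le R^2\|T^\beta h\|_{L_2}^2.\tag{3}$$

Define operators $F_t:\mathscr H\to\mathscr F$ by
$$F_0=0,\qquad r_t=Y_t-F_{t-1}k_{x_t},\qquad F_t=F_{t-1}+\gamma\, r_t\otimes k_{x_t}.$$
Put $\bar F=n^{-1}\sum_{t<n}F_t$. Since $(I+\gamma\mathbf U^\top)r=Y$, the estimator (1) equals $n^{-1}\sum_j\bar Fk_{x_j'}$. Solving the recursion gives
$$\mathbb EF_t=\gamma\,\mathcal C_{YX}\sum_{j<t}(I-\gamma\mathcal C)^j,\qquad F_t-\mathbb EF_t=\gamma\sum_{j\le t}\Delta_j(I-\gamma\mathcal C)^{t-j}.\tag{4}$$
The $\Delta_j$ are martingale differences with $\mathbb E\|\Delta_jh\|^2\le\mathbb E[h(x_j)^2\|r_j\|^2]$.

**Bias.** Let $\mu_1=\int k_x\,dP_1$ and $g_t=\gamma\sum_{j<t}(I-\gamma\mathcal C)^j\mu_1$. In $L_2(P_0)$ we have $g-g_t=(I-\gamma T)^tg$. Also $\mathbb E\hat\mu_n=n^{-1}\sum_{t<n}\mathcal C_{YX}g_t$. By (3),
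$$\|\mathbb E\hat\mu_n-\mu\|\le R^2\sup_{0<\lambda\le1}\lambda^s\min\{1,(\gamma n\lambda)^{-1}\}\le R^2(4/n)^s.$$

**Residuals.** For the variance we may replace $\alpha,\beta$ by their minima with $1/2$. This leaves $\min(2s,1)$ unchanged. The recursion gives
$$\|F_t\|_{\rm HS}^2-\|F_{t-1}\|_{\rm HS}^2\le\gamma-\gamma(1-\gamma)\|r_t\|^2,$$
so $\sum_{t\le n}\|r_t\|^2\le4n/3$.

Let $V=\sup_{t\le n,x}\mathbb E\|F_tk_x\|^2<\infty$. Then $\mathbb E[\|r_t\|^2\mid x_t]\le2+2V$. By (3) and (4),
$$\|\mathbb EF_tk_x\|\le R\sup_\lambda\lambda^{\beta+1/2}\min(n,1/\lambda)\le Rn^{1/2-\beta}.$$
The variance of $F_tk_x$ is at most
$$\gamma^2(2+2V)\sum_{j\ge0}\langle k_x,\mathcal C(I-\gamma\mathcal C)^{2j}k_x\rangle\le(1+V)/2.$$
Hence $V\le1+2R^2n^{1-2\beta}$.

**Variance.** By (4), $(\bar F-\mathbb E\bar F)\mu_1=n^{-1}\sum_j\Delta_jg_{n-j}$. Moreover,
$$\sum_{t<n}\|g-g_t\|_{L_2}^2\le R^2\sup_\lambda\lambda^{2\alpha}\min(n,4/\lambda)\le4R^2n^{1-2\alpha}.$$
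Using $g_t^2\le2R^2+2(g-g_t)^2$, the variance of $\bar F\mu_1$ is at most
$$Cn^{-2}\{n+n^{1-2\alpha}(1+V)\}\le C(n^{-1}+n^{-2s}).$$
Sampling the $x_j'$ adds at most
$$\frac1n\,\mathbb E\!\int\|\bar Fk_x\|^2dP_1\le\frac R{n^2}\sum_{t\le n}\mathbb E\|Y_t-r_t\|^2\le\frac Cn.\qquad\square$$

## Appendix B. Preliminaries to the Lower Bound

### B.1 Standard Facts

We use the following results.

**(F1)** An $r\times d$ standard Gaussian matrix with $r\le d$ has all singular values within $\sqrt r+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** The unit sphere of $\mathbb R^r$ has a $1/4$-net of size at most $9^r$. The norm of a bilinear form is at most twice its largest absolute value on two such nets (Vershynin, 2018).

Let $\mathcal V,\mathcal W\subset\mathbb R^d$ be independent subspaces of dimension at most $r$, with $\mathcal V$ rotation invariant in law. These nets and the spherical cap bound show that their orthogonal projections satisfy
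$$\Pr(\|P_{\mathcal V}P_{\mathcal W}\|_{\rm op}>t)\le2\cdot9^{2r}e^{-dt^2/8}.$$

**(F3)** Grothendieck's inequality: for vectors of norm at most one,
$$\Big|\sum S_{ij}\langle V_i,V_j'\rangle\Big|\le2\max_{x_i,y_j=\pm1}\sum S_{ij}x_iy_j.$$

**(F4)** Let $\xi_1,\dots,\xi_N$ be independent standard Gaussians in $\mathbb R^p$, with $p/N^3\to\infty$. Their Gram matrix is within total variation $o(1)$ of $pI+\sqrt p\,\mathsf G$. Here $\mathsf G$ is symmetric, with independent centered Gaussian entries of variance one above the diagonal and two on it (Jiang and Li, 2015; Bubeck et al., 2016).

Call an event *typical* if it fails with probability $O(e^{-J})$. Put $D_1=\lceil D^{1+2\delta}\rceil$. Since $D_1\log N=o(d)$, (F1) and a union bound show that the following properties are typical.

- Any set of at most $D_1$ rows of a matrix $z^{t,q}$ or $\zeta^{t,q}$ has singular values in $[\sqrt d/2,2\sqrt d]$.
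- Any such set of rows of $a^t$, $\eta^t$ or $\phi^t$ has operator norm at most $C\sqrt d$.
- $\|G_t\|_{\rm op}\le3\sqrt d$ for every link.

Fix matrices $z^{t,q}$ with the first property, and fix the test's random seed. The remaining variables form a standard Gaussian vector $\omega$ with density $\pi$. Unmarked matrix norms below are Frobenius norms.

### B.2 Moving Queried Entries

The *pattern* $E$ is the set of unordered pairs read by the test, with loops allowed. Let $E(i)$ be the set of neighbors of $i$. Call $i$ *light* if $|E(i)|\le D$, and *heavy* otherwise. Since $\sum_i|E(i)|\le N\le D^2$, the heavy set $H$ has at most $D$ elements.

We handle adaptivity through one observation. For a fixed set $E$, the event that the test has pattern $E$ and a given output depends only on the entries in $E$.

Fix a pattern and a link, and omit the link's index. An *array* $w$ has entries $w_{ij}$ for light $i$ and $j\in E(i)$, and is zero elsewhere. Its rows are denoted by $w_i$.

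Given an array $w$ and a layer $q\le Q$, let $V_i=0$ for heavy $i$. For light $i$, let $V_i$ be the minimum-norm solution of
$$12\langle V_i,z_j^q\rangle=w_{ij}\qquad(j\in E(i)).$$
Then $V$ is linear in $w$, and
$$\|V_i\|\le\|w_i\|/(6\sqrt d).\tag{5}$$
Choose weights $\chi_{ij}\in[0,1]$, depending only on $V$, with $\chi_{ij}+\chi_{ji}=1$. Define a new array by
$$w_{ij}'=-\langle V_i,\zeta_j^q+\chi_{ij}V_j\rangle.$$
Adding $V$ to $\zeta^q$ changes each queried entry of $Z$ by $(w-w')_{ij}+(w-w')_{ji}$.

Define the map $\Psi_{q,w}$ recursively: add $V$ to $\zeta^q$, then apply $\Psi_{q+1,w'}$. The last map $\Psi_{Q+1,w}$ adds $w/\sigma$ to $\Xi$. By telescoping, $\Psi_{q,w}$ changes the queried entries of $Z$ by exactly $w+w^\top$. Each layer is translated by a function of earlier layers, so the map is a bijection preserving Lebesgue measure.

Write
$$\Lambda_q(w)=\log\frac{\pi(\Psi_{q,w}\omega)}{\pi(\omega)}=\langle S^q,w\rangle+\rho_q(w).$$
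Here the arrays $S^q$ and the remainders $\rho_q$ are defined by
$$\langle S^q,w\rangle=-\langle\zeta^q,V\rangle-\sum_{i,j}S^{q+1}_{ij}\langle V_i,\zeta_j^q\rangle,\tag{6}$$
$$\rho_q(w)=-\tfrac12\|V\|^2-\sum_{i,j}\chi_{ij}S^{q+1}_{ij}\langle V_i,V_j\rangle+\rho_{q+1}(w').\tag{7}$$
The recursion starts from $\langle S^{Q+1},w\rangle=-\langle\Xi,w\rangle/\sigma$ and $\rho_{Q+1}(w)=-\|w\|^2/(2\sigma^2)$. The arrays $S^q$ do not depend on the rule for choosing $\chi$.

In the following lemmas we use this rule. For $V\ne0$, let the *level* $\nu_i$ be the least integer power of two that is at least $\|V_i\|+\|V\|/\sqrt N$. There are at most $J$ distinct levels, and $\sum_i\nu_i^2\le16\|V\|^2$. Set $\chi_{ij}$ equal to $1$, $1/2$ or $0$ according as $\nu_i<\nu_j$, $\nu_i=\nu_j$ or $\nu_i>\nu_j$.

### B.3 Lemmas

All quantities are now evaluated at the pattern actually chosen by the test.

**Lemma 5.** *Let $W$ be an $N\times N$ matrix determined by variables other than this link's $\zeta^1,\dots,\zeta^Q,\Xi$. Let $w$ be its restriction to an array. For every $q$ and $t>0$,*
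$$\Pr\big(\text{all nonzero rows of }W\text{ are light, and }\Lambda_q(w)>t\big)\le e^{-t}.$$

*Proof.* Condition on the other variables. Fix a pattern $E$ for which the nonzero rows of $W$ are light. The change of variables $\Psi_{q,w}$ shows that $\mathbb E[\mathbf 1\{\text{pattern}=E\}e^{\Lambda_q(w)}]$ is the probability of pattern $E$ when $Z$ is replaced by $Z-W-W^\top$. These probabilities sum to at most one. Apply Markov's inequality. $\square$

Call an array *moderate* if $\sum_{j\in E(i)}\|w_j\|^2\le d^2$ for every light $i$.

**Lemma 6.** *Typically, $|\rho_1(w)|\le\|w\|^2/d$ simultaneously for all moderate arrays.*

*Proof.* We prove $|\rho_q(w)|\le2^{q-1}\|w\|^2/d$ by downward induction. The choice of $Q$ gives the case $q=Q+1$. Assume the bound for $q+1$, and write $\kappa=2^q/d\ge1/d$ and $S=S^{q+1}$.

*Step 1: bilinear sums of $S$.* Take nonempty sets $A,A'$, sign vectors $x,y$ supported on them, and a power of two $b$ with $1\le b\le2D$. Apply Lemma 5 at layer $q+1$ with
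$$W=xy^\top/\sqrt{\kappa b},\qquad t=J(|A|+|A'|).$$
Summed over all choices and layers, the failure probabilities are at most
$$QJ\Big(\sum_{a\ge1}(2Ne^{-J})^a\Big)^2=O(e^{-J}).$$

Suppose that $A,A'$ are light and each point of $A$ has at most $b$ neighbors in $A'$. Then $\|w_i\|^2\le1/\kappa\le d$, so $w$ is moderate. The induction hypothesis gives
$$x^\top Sy\le2J(|A|+|A'|)\sqrt{\kappa b}.$$
For arbitrary light $A,A'$, let $A_b$ consist of the points of $A$ whose number of neighbors in $A'$ lies in $(b/2,b]$. Counting pairs gives $b|A_b|\le2D|A'|$. Summing over $b$ yields
$$x^\top Sy\le CJ^2\sqrt{\kappa D}\,\big(\sqrt{|A||A'|}+|A'|\big).\tag{8}$$

*Step 2: the middle term of (7).* Let $A,A'$ be the sets of light points with levels $\nu\le\nu'$. We have
$$\nu\nu'\big(\sqrt{|A||A'|}+|A'|\big)\le|A|\nu^2+2|A'|\nu'^2.$$
Pairs with $\nu>\nu'$ have weight zero. Applying (F3) and (8), and summing over levels, gives
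$$\Big|\sum\chi_{ij}S_{ij}\langle V_i,V_j\rangle\Big|\le CJ^3\sqrt{\kappa D}\,\|V\|^2\le\kappa d\|V\|^2\le\frac{\kappa}{36}\|w\|^2.$$
The second inequality uses $\kappa d\ge1$ and $J^3\sqrt{D/d}\to0$.

*Step 3: contraction.* If $w$ is moderate, (5) gives
$$\|w_i'\|\le\|V_i\|\,(2\sqrt d+\sqrt d/6)\le\|w_i\|/2.$$
Thus $w'$ is moderate. By (7),
$$|\rho_q(w)|\le\Big(\frac1{72}+\frac1{36}+\frac14\Big)\kappa\|w\|^2\le\frac\kappa2\|w\|^2.\qquad\square$$

For the link $t$ under consideration, write $S=S^1$, $\phi_i=\phi_i^t$ and $b_i=a_i^{t+1}$.

**Lemma 7.** *Typically,*
$$\Big\|\sum_{i,j\notin H}S_{ij}\,\phi_jb_i^\top\Big\|_{\rm op}\le CJdD^{-\delta}.$$

*Proof.* First take sets $A,A'$ of size at most $D_1$, and unit vectors $x,y$ from $1/4$-nets on these coordinates. Apply Lemma 5 to $W=\pm\sqrt{D_1d}\,xy^\top$ with threshold $JD_1$. There are $e^{O(D_1\log N)}$ choices, and each array has $\|w\|^2\le D_1d\le d^2$. By Lemma 6 and (F2), typically every pair of such light sets satisfies
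$$\|S_{A\times A'}\|_{\rm op}\le CJ\sqrt{D_1/d}\le CJD^{-\delta}.\tag{9}$$

Now take $h,h'$ from a fixed $1/4$-net of the unit sphere of $\mathbb R^d$. Put $x_i=\langle h',b_i\rangle$ and $y_j=\langle h,\phi_j\rangle$. Let $A,A'$ index the $D_1$ largest absolute coordinates of $x,y$. The row bounds in B.1 give
$$\|x_A\|^2,\ \|y_{A'}\|^2\le Cd,\qquad x_i^2,\ y_j^2\le Cd/D_1\quad(i\notin A,\ j\notin A').$$
By (9), the light pairs in $A\times A'$ contribute at most $CJdD^{-\delta}$ to $|\sum_{i,j\notin H} S_{ij}x_iy_j|$.

Over the remaining queried light pairs,
$$\sum x_i^2y_j^2\le Cd\,D\,\frac d{D_1}+CN\frac{d^2}{D_1^2}\le Cd^2D^{-2\delta}.$$
For each set $H_0$ of size at most $D$, define
$$W_{ij}=\pm cD^\delta x_iy_j\,\mathbf 1\{i,j\notin H_0,\ (i,j)\notin A\times A'\}.$$
This matrix depends only on the signal variables. For a small constant $c$, its array has norm at most $d$ when $H_0=H$.

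There are at most $2\cdot9^{2d}(N+1)^D\le e^{5d}$ choices. Lemma 5 with threshold $6d$ and Lemma 6 show that typically $|\langle S,w\rangle|\le7d$ for all choices with $H_0=H$. The remaining pairs therefore contribute at most $CdD^{-\delta}$. Apply (F2) to finish. $\square$

## Appendix C. Proofs of the Lower Bound and the Corollary

### C.1 Proof of Proposition 4

Extend the model by setting $\Theta_t=O_t+\epsilon_0G_t/\sqrt d$ at each link, where $O_t$ is an arbitrary matrix. Let $f$ be the indicator of acceptance. Its expectation is smooth in $u,v$ and the $O_t$, because these parameters shift Gaussian variables.

**Invariance.** Suppose that the $O_t$ are orthogonal. Put $O_t=I$ for even $t$, and $U_t=O_1\cdots O_{t-1}$. The substitutions
$$a_i^t\mapsto U_ta_i^t,\qquad\eta_i^t\mapsto U_t\eta_i^t,\qquad G_t\mapsto U_tG_tU_{t+1}^\top$$
preserve the Gaussian law. They show that the law of $\mathsf K$ is unchanged when all $O_t$ are replaced by $I$ and $v$ by $U_{2L}v$. A common rotation of all blocks then gives
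$$\mathbb Ef=\varphi\big(\|u\|^2,\ \|v\|^2,\ u^\top O_1O_3\cdots O_{2L-1}v\big)$$
for some function $\varphi$.

It suffices to prove $\partial_3\varphi=o(1)$ uniformly over linearly independent $u,v$ of norm at most one, with all $O_t=I$. The proposition then follows by integrating over the inner product and using continuity at the endpoints.

Choose $L+1$ mutually orthogonal subspaces of $\{u,v\}^\perp$, each of dimension $d'=\lfloor(d-2)/(L+1)\rfloor$. Denote their projections by $\Pi_0,\dots,\Pi_L$. Take a unit vector $e_r$ in each, and put $X_r=e_{r-1}e_r^\top-e_re_{r-1}^\top$. Then
$$(u+\lambda_0e_0)^\top e^{\lambda_1X_1}\cdots e^{\lambda_LX_L}(v+\lambda_{L+1}e_L)=u^\top v+\lambda_0\lambda_{L+1}\prod_{r=1}^L\sin\lambda_r.$$
Hence $\partial_3\varphi$ is the mixed derivative of $\mathbb Ef$ taken once in each of the directions $e_0,X_1,\dots,X_L,e_L$.

**The score of a link.** Fix a pattern and a link, and change its matrix $O$ from $I$ to $I+\lambda X$. Let $P$ project onto the span of $\{\phi_i:i\in H\}$, and let $P^\perp=I-P$. We restore all queried entries in three steps.

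1. Subtract $\lambda\sqrt d\,PX/\epsilon_0$ from $G$. The net change in $\Theta$ is then $\lambda P^\perp X$.
2. For heavy $i$, subtract $\lambda P^\perp Xb_i$ from $\eta_i$. Heavy signal vectors are now unchanged, and light ones move orthogonally to them. Thus every entry with a heavy endpoint is unchanged.
3. Apply $\Psi_{1,w}$ with $\chi\equiv1/2$, where $w_{ij}=0$ for heavy $j$, and for light $j$
$$w_{ij}=-145\,\big\langle\lambda P^\perp Xb_i,\ \phi_j+\tfrac\lambda2P^\perp Xb_j\big\rangle.$$
This restores the queried entries with two light endpoints and leaves the other queried entries unchanged.

The combined map is a bijection preserving Lebesgue measure. Indeed, for each value of $\lambda$, replacing the coordinates $(\eta_i)_{i\in H}$ by $(\phi_i)_{i\in H}$ preserves volume. In these coordinates, steps 1 and 2 translate $G$ by a function of coordinates that stay fixed. Step 3 was treated in B.2.

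The derivative at $\lambda=0$ of the resulting ratio of Gaussian densities is $\langle M,X\rangle$, where
$$M=\frac{\sqrt d}{\epsilon_0}PG+P^\perp\sum_{i\in H}\eta_ib_i^\top-145\,P^\perp\sum_{i,j\notin H}S_{ij}\phi_jb_i^\top.\tag{10}$$

**The product formula.** Changes in $u$ and $v$ are undone by translating $\eta^0$ and $\eta^{2L}$. Their scores are $h_0=\sum_i\tau_i\eta_i^0$ and $h_L=\sum_i\tau_i'\eta_i^{2L}$.

The maps for the links and the two ends move disjoint sets of variables. None depends on a variable moved by another. Their density ratios therefore multiply.

Change variables separately for each pattern, sum over the finitely many patterns, and differentiate once in each parameter. Differentiation under the integral is valid: the maps, their parameter derivatives and their inverses grow at most polynomially in $\omega$, uniformly for bounded parameters.

Let $\widetilde M_r$ be the matrix $M-M^\top$ of link $2r-1$. Averaging each $e_r$ over an orthonormal basis of its subspace gives
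$$\partial_3\varphi=(d')^{-(L+1)}\,\mathbb E\big[f\,h_0^\top\Pi_0\widetilde M_1\Pi_1\cdots\widetilde M_L\Pi_Lh_L\big].\tag{11}$$

**Decay along the chain.** For the link $2r-1$ and a set $H_0$, let $\mathcal V_r(H_0)$ be the span of
$$\phi_i,\quad G^\top\phi_i,\quad\eta_i,\quad b_i\qquad(i\in H_0).$$
The first two terms of (10) have row and column spaces in $\mathcal V_r(H)$. Their operator norms are typically at most $Cd$. By Lemma 7, the last term typically has operator norm at most $CJdD^{-\delta}$.

Fix $H_0$ with $|H_0|\le D$. The subspaces $\mathcal V_r(H_0)$ have dimension at most $4D$ and rotation-invariant laws. They are independent, because different links involve disjoint variables in (2). By (F2) and a union bound over $H_0$, typically
$$\|P_{\mathcal V_r(H)}\Pi_rP_{\mathcal V_{r+1}(H)}\|_{\rm op}\le D^{-\delta}\qquad(r<L).$$
Here we used $dD^{-2\delta}\gg D\log N$. Consequently, typically
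$$\|\widetilde M_r\Pi_r\widetilde M_{r+1}\|_{\rm op}\le CJd^2D^{-\delta}.$$

Group the matrices in (11) into $L/2$ pairs, and use $\mathbb E\|h_0\|\|h_L\|\le4Nd$. The typical event contributes at most
$$CN(JD^{-\delta})^{L/2}\le CJ^{L/2}/D=o(1).$$

For its complement, (6) gives $\|S^q\|\le\|\zeta^q\|(1+\|S^{q+1}\|)$. The integrand in (11) is therefore at most $(d+\|\omega\|)^{CQ}$ in absolute value. Since $\omega$ has dimension polynomial in $d$, this bound has $L_2$ norm $e^{O(\log^2d)}$. By Cauchy–Schwarz, the complement contributes at most $e^{O(\log^2d)-J/2}=o(1)$. $\square$

### C.2 Proof of Theorem 2

**The distributions.** Fix a unit vector $e\in\mathbb R^d$, and take
$$u=(Jd)^{-\alpha}e,\qquad v=\pm(Jd)^{-\beta}e.$$
Fix matrices $G_t$ with $\|G_t\|_{\rm op}\le3\sqrt d$, and let $\tau,\tau'$ be independent standard normal variables. Let $\mathsf x$ consist of one point's signal and masking blocks, followed by $\xi/N^2$, where $\xi$ is an independent standard Gaussian in $\mathbb R^{N^4}$.

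The functions $p=\mathbb E[\tau\mid\mathsf x]$ and $p'=\mathbb E[\tau'\mid\mathsf x]$ are linear. The symmetric event
$$\mathcal S=\{\|\mathsf x\|^2\le Jd,\ |p|\le\sqrt J,\ |p'|\le\sqrt J\}$$
has probability $1-O(e^{-J/2})$. Let $P_0$ be the law, given $\mathcal S$, of the unit vector
$$x=\Big(\mathsf x/\sqrt{Jd},\ \sqrt{1-\|\mathsf x\|^2/(Jd)}\Big).$$
Both $p$ and $p'$ have mean zero under $P_0$. Define
$$g=1+p/J,\qquad\Pr(y=y_\pm\mid x)=(1\pm p'/J)/2.$$
With $\ell_\pm=(\ell(\cdot,y_+)\pm\ell(\cdot,y_-))/2$, we obtain
$$m=\ell_++(p'/J)\,\ell_-,\qquad\mu=\ell_++J^{-2}\,\mathbb E_{P_0}[pp']\,\ell_-.\tag{12}$$

**Separation.** Let $\Sigma\succeq I$ be the covariance of the signal blocks given $\tau,\tau'$. Let $U$ have columns $(u,0,\dots,0)$ and $(0,\dots,0,v)$, and put $\Gamma=U^\top\Sigma^{-1}U$. Gaussian regression gives
$$(p,p')^\top=U^\top(\Sigma+UU^\top)^{-1}\phi,\qquad\mathbb E[pp']=\frac{\Gamma_{12}}{\det(I+\Gamma)},$$
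and the denominator lies in $[1,4]$.

If $\epsilon_0=0$, then $\Sigma=\Sigma_0\otimes I$. Here $\Sigma_0$ is tridiagonal of order $2L+1$, with all entries next to the diagonal equal to one. The corner entry of its inverse is $c_L=1/\det\Sigma_0>0$.

Choose $\epsilon_0$, depending only on $L$, so that the corner block of $\Sigma^{-1}$ is within $c_L/2$ of $c_LI$ in operator norm. Conditioning on $\mathcal S$ changes $\mathbb E[pp']$ by $O(e^{-J/4})$. Thus $\mathbb E_{P_0}[pp']$ has the sign chosen for $v$, and
$$|\mathbb E_{P_0}[pp']|\ge c\,(Jd)^{-s}.\tag{13}$$

**The source conditions.** On the unit sphere, $k(x,x')=\exp(\langle x,x'\rangle-1)$. Subtracting $\exp(-1)(1+\langle x,x'\rangle)$ leaves a positive definite kernel. In the RKHS restricted to the sphere, the constant $1$ therefore has norm less than $1.7$, and $x\mapsto\langle a,x\rangle$ has norm at most $1.7\|a\|$.

The regression formula then gives $\|p\|_{L_2(P_0)}\le C\|u\|$ and $\|p\|_{\mathscr H}\le C\sqrt{Jd}\,\|u\|$. For $0\le a\le1/2$, Hölder's inequality in the eigenbasis of $T$ gives
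$$\|T^{-a}h\|_{L_2}\le\|h\|_{L_2}^{1-2a}\|h\|_{\mathscr H}^{2a}.$$
Hence $\|T^{-\alpha}g\|_{L_2}\le1.7+C/J\le2$.

The same argument gives $m=T^\beta h$ with $\|h\|_{L_2(P_0;\mathscr F)}\le2$. Assumption 1(ii) follows with $h'(x,x')=\langle h(x),h(x')\rangle$. Also $1/2\le g\le3/2$ for large $B$. Finally, the Gaussian RKHS is dense in $L_2(P_0)$ (Steinwart and Christmann, 2008, Theorem 4.63).

**Reduction to Proposition 4.** Draw the sign of $v$ uniformly and the $G_t$ from their Gaussian law. Conditioning on the norm bounds for the $G_t$ changes probabilities by $o(1)$.

In every instance the outcomes are i.i.d. uniform on $\{y_+,y_-\}$. Given the outcomes, the covariates are independent and have one of three laws:
$$(1+p'/J)P_0,\qquad(1-p'/J)P_0,\qquad(1+p/J)P_0.$$
The estimator touches at most $2B$ covariates and $B$ frequencies. Whatever $n$ is, we can simulate it from three pools of $2B$ covariates and one pool of $B$ frequencies, assigning a fresh member whenever a new object is touched. The pools have $N$ members in total.

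Let $[t]$ denote $t$ clipped to $[-1,1]$. Generate the covariate pools instead without conditioning on $\mathcal S$, drawing $(\tau,\tau')$ with respective densities
$$1+[\tau'/J],\qquad1-[\tau'/J],\qquad1+[\tau/J]$$
relative to the standard normal law. By the definitions of $p$ and $p'$, this changes the law of each $\mathsf x_i$ by $O(e^{-J/4})$ in total variation. The total change is $o(1)$.

The law of these scalars does not depend on the sign or on the $G_t$. They satisfy the bounds in Proposition 4 with probability $1-o(1)$, and we condition on them.

A frequency consists of the signal and masking blocks of a probe, a vector $\xi_j$, and one further Gaussian coordinate that the simulator can draw itself. By (F4), replace the Gram matrix of all the $\xi_i$ by $N^4I+N^2\mathsf G$, at total variation cost $o(1)$. By the choice of $\sigma$, the inner products $\langle\mathsf x_i,\mathsf x_j\rangle$ now have the joint law of the corresponding entries of $\mathsf K+I$.

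A kernel evaluation is computed from $\mathsf K_{ij}$, $\mathsf K_{ii}$ and $\mathsf K_{jj}$. A projection on frequency $j$ is computed from $\mathsf K_{ii}$ and $\mathsf K_{ij}$, after adding to the latter an independent $N(0,1-N^{-4})$ variable, drawn once for that pair. The simulation thus reads at most $3B\le N/2$ entries.

By Proposition 4, the sign of $\langle\hat\mu-\ell_+,\ell_-\rangle$ differs from the sign of $v$ with probability at least $1/2-o(1)$. By (12) and (13), some instance has expected error at least
$$c\,\|\ell_-\|\,J^{-3}d^{-s}\ge c'J^{-3}B^{-s/2-2\delta}.$$
Choosing $\delta<\varepsilon/2$ completes the proof. $\square$

### C.3 Proof of Corollary 3

The upper bound in (a) follows from Theorem 1. For the lower bound, note that $4n^2$ evaluations reveal the whole kernel matrix. On the unit sphere this determines all inner products, so any further random projections can be simulated. Theorem 2 therefore applies with budget $\min(B,4n^2)$.

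For (b), let $b=\lceil B^{1/(1+2s)}\rceil$. Average (1) over $\lfloor B/(2b^2)\rfloor$ disjoint blocks of size $b$, as in divide-and-conquer regression (Zhang et al., 2015). By Theorem 1, the bias is $O(b^{-s})$ and the variance is $O(b/B)$. $\square$

## References

- S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC, 2015.
- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
- A. Backurs, P. Indyk and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. NeurIPS, 2017.
- N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC, 2021.
- M. Brennan, G. Bresler and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. Preprint, 2021.
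- S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 2016.
- N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. COLT, 2015.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- A. Della Vecchia, A. Mavakala Watusadisi, E. De Vito and L. Rosasco. Computational efficiency under covariate shift in kernel ridge regression. arXiv:2505.14083, 2025.
- A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 2016.
- M. Fernández, D. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394, 2019.
- D. Hirshberg, A. Maleki and J. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.
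- T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, 2015.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- K. Muandet, M. Kanagawa, S. Saengkyongam and S. Marukatat. Counterfactual mean embeddings. *JMLR* 22, 2021. arXiv:1805.08845.
- A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.
- I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression. *JMLR* 16, 2015.
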